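# Curvature Tolerance of Surrogate Functions for Resource Allocation and Routing in Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the best-estimate process of Farhadi, Golestani, and Teneketzis, in which agents repeatedly fit weighted copies of a surrogate function to their marginal valuations and a network manager maximizes the weighted sum. We ask how many times more curved than the surrogate the valuations may be if the weights are to converge on every network from every starting point. For smooth, increasing, strictly concave valuations that may couple an agent's routes, we compute this tolerance for all shifted α-fair surrogates. It equals 1 for α < 1 and 1 + 1/α for α ≥ 1, so it jumps to 2 at the logarithm. Damping with a constant step η extends local stability to all ratios below 2/η but leaves these values unchanged: above them, some network, depending on η, has an attracting periodic orbit. For the undamped process, we prove two characterizations among smooth increasing surrogates with negative second derivative. Only the α-fair surrogates guarantee convergence for single-route agents at every common constant ratio below 2, and only the logarithm has tolerance 2.**

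***Index Terms*—Alpha-fairness, dynamic stability, multipath routing, network resource allocation, surrogate optimization.**

## I. Introduction

A NETWORK manager who does not know the agents' valuations can ask them to describe those valuations approximately. In a surrogate mechanism [1]–[3], he announces a concave function $f$, collects one weight per route, and maximizes the weighted sum of the values of $f$ under the capacity constraints. Farhadi, Golestani, and Teneketzis [1] supplement this rule with demand reports, price reports, and taxes so as to implement the efficient allocation in Nash equilibrium (NE).

The equilibrium allocation does not depend on $f$, but the agents' ability to learn it does. In the *best-estimate* (BE) process of [1], each agent repeatedly chooses the weights that make her surrogate tangent to her valuation at her current rates. She thereby corrects the slope of the surrogate, while its curvature remains the manager's guess. If the guess is too flat, the allocation overshoots.

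The stability theorem of [1] uses a logarithmic surrogate. It assumes separable valuations, a single-link route on every link, and an inequality involving a determinantal index of the network. In this paper, we treat $f$ as a design variable and seek guarantees that hold on all networks. We address three questions.

- (Q1) By what factor may the curvature of the valuations exceed that of the surrogate?
- (Q2) Does this factor grow if the agents adjust their weights more slowly?
- (Q3) Is there a reason to prefer the logarithm?

A local analysis suggests that the factor is 2 for every surrogate, that damping makes it arbitrarily large, and that the logarithm plays no special role. All three conclusions fail for global convergence.

### A. Review of Related Literature

For $f=\log$, the BE update is the willingness-to-pay rule of Kelly, Maulloo, and Tan [4], who couple it with continuous rate adjustment. The α-fair family is due to Mo and Walrand [5]. La and Anantharam [6] alternate exact user and network steps and prove convergence on a single link. Akhil and Sundaresan [7] obtain convergence on general networks with single-route users by averaging the *rates* with vanishing steps. They also show that a constant-step variant can fail. The mechanisms of [8] and [9] are designed to have contractive best responses. These works do not compare surrogates or determine stability thresholds.

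Our sufficient conditions build on known ideas. When the surrogate is at least as curved as the valuations, undamped BE is a minorize–maximize algorithm [10]. On a single link with the unshifted logarithm, it is the multiplicative algorithm of optimal design. Yu [11] proved monotonicity of that algorithm under convexity in reciprocal variables and noted period-two orbits in borderline cases. His result is the closest precursor of our positive result for the logarithm. Reciprocal variables are also classical in structural optimization [12]. Chu and Li [13] use a Hessian condition similar to ours for log-homogeneous objectives on the simplex. For Bregman gradient methods, Bauschke, Bolte, and Teboulle [14] show that the admissible step extends beyond the majorization bound by an amount that depends on the kernel.

Our necessary conditions use periodic orbits. Goujaud, Dieuleveut, and Taylor [15], [16] disprove convergence of first-order methods by interpolating cycles, and we borrow from that work the idea of symmetrizing a cycle by its cyclic shifts. They interpolate an objective function, whereas we fix the valuations and construct the network.

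### B. Contributions of the Paper

We determine the exact tolerance of every shifted α-fair surrogate under every constant step, and find that it does not depend on the step (Theorem 3). Tolerance is a worst case over networks of all sizes and capacities. When $\alpha\ne1$, our counterexamples use valuations that couple two routes.

For the undamped process, we characterize the α-fair family (Theorem 4) and the logarithm (Theorem 5) among all smooth surrogates by their stability properties. To the best of our knowledge, these three theorems are new. They also yield convergence of the weights in [1] without separability, single-link routes, or the condition on the network index.

### C. Organization of the Paper

Section II describes the model, and Section III defines tolerance. Section IV constructs unstable networks. Section V treats general surrogates, and Section VI contains the exact thresholds and the characterizations. Section VII concludes. All proofs are in the Appendix.

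## II. Model

A network has finitely many links $l$, with capacities $c_l>0$, and finitely many agents $i$, each with a finite set of available routes. We index all routes by $r$ and denote the rate on route $r$ by $x_r$. The feasible set is

$$\mathcal X=\Big\{x\ge0:\ \sum_{r:\,l\in r}x_r\le c_l\ \text{ for all } l\Big\}.$$

Let $\bar c_r$ be the smallest capacity on route $r$. The rates of agent $i$ always lie in the box $B_i$, the product of the intervals $[0,\bar c_r]$ over her routes. We regard her valuation $V_i$ as a function on this box and ignore additive constants.

*Assumption 1:* Each $V_i$ is twice continuously differentiable and strictly concave, with positive partial derivatives. It need not be separable.

The welfare $W=\sum_iV_i$ then has a unique maximizer $x^*$ on $\mathcal X$.

*Assumption 2:* The surrogate $f:[0,\infty)\to\mathbb R$ is infinitely differentiable, with $f'>0$ and $f''<0$.

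Both assumptions hold throughout. We write $g=f'$ and $A=-f''/f'$. Products, quotients, inequalities, and scalar functions of vectors are taken componentwise.

In the BE process, agents always report the largest possible demands. Given weights $w>0$, the manager therefore allocates

$$y(w)=\arg\max_{x\in\mathcal X}\sum_rw_rf(x_r).$$

This map is continuous, and a point $y\in\mathcal X$ equals $y(w)$ if and only if

$$\langle w\,g(y),\,x-y\rangle\le0\quad\text{for all }x\in\mathcal X.\tag{1}$$

We call $w\,g(y)$ the vector of *route prices*. The best estimate of the weights at an allocation $x$ is

$$E(x)=\nabla W(x)/g(x).$$

Each agent can compute her own components of $E$. For a constant step $\eta\in(0,1]$, we study the process

$$x^t=y(w^t),\qquad w^{t+1}=(1-\eta)w^t+\eta E(x^t).\tag{2}$$

The case $\eta=1$ is the process of [1, (31)–(32)]. By (1), the unique fixed point of (2) is $w^*=E(x^*)$, the NE weight vector of [1, Theorem 4].

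As in [1], we assume that agents follow the process, and we track only the weights. The price reports copy the latest link multipliers and do not affect later allocations. They converge with the weights whenever the multipliers at $w^*$ are unique.

## III. Surrogate Design Problem

The surrogate fitted at $x$ is $z\mapsto\sum_rE_r(x)f(z_r)$. Its Hessian at $z=x$ is $-\operatorname{diag}(\partial_rW(x)A(x_r))$. We compare this matrix with the true Hessian.

*Definition 1:* A valuation $V$ has *curvature ratio at most* $\rho$ if, throughout its box,

$$-\nabla^2V(x)\preceq\rho\,\operatorname{diag}\big(\partial_rV(x)\,A(x_r)\big).\tag{3}$$

For one route, this says that the Arrow–Pratt coefficient [17] of $V$ is at most $\rho$ times that of $f$. Condition (3) is preserved by sums and positive multiples.

*Definition 2:* The pair $(f,\eta)$ *tolerates* $\rho$ if $w^t\to w^*$ for every network, every profile of valuations with curvature ratio at most $\rho$, and every $w^0>0$. The *tolerance* $\tau(f,\eta)$ is the supremum of the tolerated values.

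For $\alpha\in(0,\infty]$, the shifted α-fair surrogate $f_\alpha$ is defined by

$$f_\alpha'(x)=(1+x/\alpha)^{-\alpha},\qquad f_\infty'(x)=e^{-x}.\tag{4}$$

The shift makes $f'(0)$ finite, as [1] requires. Here $1/A(x)=1+x/\alpha$ and $f_1(x)=\log(1+x)$.

Tolerance is unaffected by a change of the unit of rate or a positive affine transformation of $f$. We call every surrogate obtained from $f_\alpha$ in these ways *α-fair*. These are exactly the surrogates for which $1/A$ is affine.

## IV. Construction of Unstable Networks

By an *attracting cycle* we mean a periodic trajectory of (2), with nonconstant allocations, that attracts all trajectories starting sufficiently near it.

### A. Idea Behind the Construction

We prescribe a periodic sequence of rates and then look for a network that produces it. The rates determine the weights, and hence the route prices. By (1), each allocation must be worth at least as much as the others at its own prices.

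We run one copy of the agents in each phase of the period. These comparisons then need to hold only after summing over time, so one very favorable round can compensate for all the others. An outage, that is, a round at zero rate, creates such a round. It can produce an estimate so large that even the fraction $\eta$ of it dominates the previous weight.

### B. Formal Description of the Construction

Take finitely many valuations satisfying Assumption 1 on given boxes. Let $B$ be the product of the boxes, and define $E$ on $B$ as above. For a sequence $(x^t)_{t\in\mathbb Z_n}$ in $B$, with $n\ge2$, the periodic solution of the weight recursion in (2) is

$$w^t=\sum_{j=1}^n\omega_jE(x^{t-j}),\qquad \omega_j=\frac{\eta(1-\eta)^{j-1}}{1-(1-\eta)^n}.\tag{5}$$

Put $p^t=w^tg(x^t)$ and

$$F_k=\sum_{t\in\mathbb Z_n}\langle p^t,\,x^t-x^{t-k}\rangle.\tag{6}$$

*Lemma 1:* If $F_k>0$ for every nonzero $k\in\mathbb Z_n$, then (2) has an attracting cycle on some network whose agents are all copies of the given ones.

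The next lemma applies this criterion to a sequence with one outage per period.

*Lemma 2:* Suppose that $a,b\in B$ satisfy $a\le b$, $g(b)\ge(1-\eta/2)g(a)$, and

$$\eta^2\,\langle E(0)g(a),\,b-a\rangle>4g(0)\,\langle E(a)+E(b),\,b\rangle.\tag{7}$$

Then the conclusion of Lemma 1 holds.

## V. Dynamic Stability for General Surrogates

We first bound the change of welfare in one round (Lemma 3) and turn the bound into a convergence criterion (Lemma 4). We then establish local stability (Theorem 1) and general bounds on the tolerance (Theorem 2).

For scalars $a,b\ge0$, define

$$\Delta_\rho(a,b)=\int_a^b\Big(\frac{g(s)}{g(a)}\Big)^{\rho}ds-\frac{g(b)}{g(a)}(b-a).\tag{8}$$

For $a\ne b$, this quantity is strictly decreasing in $\rho$.

*Lemma 3:* Let all valuations have curvature ratio at most $\rho$. Along (2), write $w=w^t$, $x=x^t$, and $y=x^{t+1}$. Then

$$W(y)-W(x)\ge\sum_r\partial_rW(x)\,\Delta_\rho(x_r,y_r)+\frac{1-\eta}{\eta}\big\langle w\,(g(x)-g(y)),\,y-x\big\rangle.\tag{9}$$

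*Lemma 4:*

1. If $x^{t+1}-x^t\to0$ along a trajectory, then $w^t\to w^*$.
2. The pair $(f,\eta)$ tolerates $\rho$ if $\Delta_\rho(a,b)>0$ for all $a\ne b$. When $\eta<1$, it suffices that $\Delta_\rho\ge0$.

Near equilibrium, the choice of surrogate plays no role.

*Theorem 1 (Local Stability):* If all valuations have curvature ratio at most $\rho<2/\eta$, then $w^*$ is locally asymptotically stable, for every surrogate and every network.

For $\eta=1$, the following example shows that this bound is exact.

*Example 1:* Two agents with $V_i'=g^2$ share one link of unit capacity. The allocation $(s,1-s)$ produces the weights $(g(s),g(1-s))$. By (1), these produce the allocation $(1-s,s)$. Thus, for every surrogate, orbits of period two accumulate at $w^*$.

*Theorem 2 (General Bounds):* Every pair $(f,\eta)$ tolerates $\rho=1$. If $\eta=1$, or if $f'(x)\to0$ as $x\to\infty$, then $\tau(f,\eta)\le2$.

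The definition of the positive constant $b$ in [1, Assumption 3] implies that the valuations have curvature ratio at most 1 relative to $\log(1+x/b)$. This part of that assumption is therefore enough for the weights to converge.

## VI. Properties of the α-Fair Surrogates

We now compute the tolerance of $f_\alpha$ (Theorem 3). We then show that every surrogate outside this family fails below the local threshold, even for agents with proportional valuations (Theorem 4). Together, these results single out the logarithm (Theorem 5).

### A. Exact Tolerance

*Theorem 3 (Tolerance):* For every $\alpha\in(0,\infty]$ and every $\eta\in(0,1]$,

$$\tau(f_\alpha,\eta)=\begin{cases}1,&0<\alpha<1,\\[2pt]1+1/\alpha,&1\le\alpha\le\infty.\end{cases}\tag{10}$$

This value is itself tolerated unless $\alpha=\eta=1$. For every larger $\rho$, some network has an attracting cycle in which all agents have the same valuation, of curvature ratio at most $\rho$, on at most two routes. One route suffices when $\alpha=1$.

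Thus, a surrogate with $\alpha$ slightly below 1 has only half the tolerance of the logarithm. Moreover, whenever $\tau(f_\alpha,\eta)<\rho<2/\eta$, the cycle coexists with an asymptotically stable equilibrium. Damping widens this range without moving its lower end. The unstable network depends on $\eta$, so the theorem does not say that damping is useless on a fixed network.

*Example 2:* The valuations $V_i(x)=e_ix/(\gamma_i(x+\gamma_i))$ are treated in [1, Example 2] on cascade networks, with the $\gamma_i$ comparable to one another and much larger than the capacities. Choose $f(x)=\log(1+x/\gamma)$ with $0<\gamma<\min_i\gamma_i$. The ratio of curvatures is $2(x+\gamma)/(x+\gamma_i)$, whose maximum on any bounded interval is below 2. Hence, the weights converge on every network for all positive $e_i$ and $\gamma_i$.

*Example 3:* Let an agent with $K$ routes have the nonseparable valuation

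$$V(x)=U\Big(\sum_rx_r\Big)+\varepsilon\sum_r\log(1+x_r),\qquad\varepsilon>0.$$

Suppose that $U'>0$ and $0\le-U''(s)/U'(s)\le\rho/(s+K)$, where $1\le\rho<2$. The Cauchy–Schwarz inequality gives $(\sum_rd_r)^2\le(K+\sum_rx_r)\sum_rd_r^2/(1+x_r)$, so (3) holds for $f_1$. The weights of such agents converge on every network.

### B. Characterization Results

We call a profile *ρ-homogeneous* if every agent has one route and $V_i'=\kappa_ig^\rho$ for some $\kappa_i>0$. Equivalently, (3) holds with equality for all agents at all rates.

*Theorem 4 (Characterization of α-Fairness):* Let $\eta=1$.

1. If $f$ is α-fair and $0<\rho<2$, then $w^t\to w^*$ for every network, every ρ-homogeneous profile, and every $w^0>0$.
2. If $f$ is not α-fair for any $\alpha\in(0,\infty]$, then for some $\rho<2$ there is a network with a ρ-homogeneous profile and an attracting cycle.

For $\alpha\ne1$, part 1 goes beyond the threshold (10). Its proof uses a Lyapunov function built from the route prices. Part 2 moves the period-two orbits of Example 1 slowly around closed loops. Each loop contributes two line integrals to the sums (6), and these can be controlled independently exactly when $1/A$ is not affine.

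*Theorem 5 (Characterization of the Logarithm):* We have $\tau(f,1)=2$ if and only if $f(x)=C_1\log(x+\gamma)+C_2$ for some $C_1,\gamma>0$ and $C_2\in\mathbb R$. For every other surrogate, $\tau(f,1)<2$.

In view of Theorem 1 and Example 1, the logarithm is the only surrogate for which the undamped process has the same local and global thresholds.

## VII. Conclusion

We determined how far an α-fair surrogate may underestimate the curvature of the valuations before the BE process fails on some network. The answer does not depend on the constant step. Without damping, the logarithm has strictly greater tolerance than every other smooth surrogate.

Our counterexamples may be very large, and we have not determined the tolerance for restricted topologies. We also leave open the tolerance of $f_\alpha$, $\alpha\ne1$, for general separable valuations, a class that lies between those of Theorems 3 and 4.

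## Appendix

### A. Proof of Lemma 1

Take $n$ copies of the given agents, and stack the cyclic shifts of the rates and prices:

$$z^t=(x^{t+j})_{j\in\mathbb Z_n},\qquad\pi^t=(p^{t+j})_{j\in\mathbb Z_n}.$$

Let $D$ be the dimension of these vectors. Since $\langle\pi^t,z^t-z^s\rangle=F_{t-s}$, the $z^t$ are distinct, and $\pi^t$ belongs to the open cone

$$\mathcal C_t=\{q>0:\ \langle q,z^t-z^s\rangle>0\text{ for all }s\ne t\}.$$

There is a basis $\mathcal Q_t\subset\mathcal C_t$ of $\mathbb R^D$, consisting of integer vectors, in which $\pi^t$ has positive coordinates. To obtain it, take a small simplex centered at $\pi^t$ in a hyperplane missing the origin, perturb its vertices to rational points, and clear denominators.

Let $M$ be an integer larger than every entry of these bases. Replicate the stacked population $M$ times, so that routes are indexed by pairs $(r,m)$. A hat denotes the $M$-fold repetition of a vector.

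For every $t$, every $q\in\mathcal Q_t$, and every set of routes containing exactly $q_r$ copies of each $r$, create a link used by precisely those routes. Give it capacity $\langle q,z^t\rangle>0$, and say that it has index $t$. Also give each route a private link whose capacity is the corresponding side of $B$. To obtain a directed graph, make these links disjoint arcs, and complete each route to a path from its agent's source to her destination by private arcs of sufficiently large capacity.

The load of $\hat z^s$ on a link created from $q$ is $\langle q,z^s\rangle$. Thus, every $\hat z^s$ is feasible, and $\hat z^t$ saturates all links of index $t$.

The incidence vectors of the links created from $q$ average to $\hat q/M$. Therefore, $\hat\pi^t$ is a combination of the incidence vectors of all links of index $t$, with strictly positive coefficients. These vectors also span $\mathbb R^{DM}$. Indeed, since $0<q_r<M$, exchanging two copies of a route yields every difference $e_{(r,m)}-e_{(r,m')}$ of unit vectors, while the $\hat q$ span the vectors that are constant across copies.

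It follows that every vector near $\hat\pi^t$ is a nonnegative combination of incidence vectors of links saturated at $\hat z^t$. By (1), $y(w)=\hat z^t$ for all $w$ near $\hat\pi^t/g(\hat z^t)$. By (5), these reference weights form a periodic trajectory of (2). Any sufficiently small deviation from them leaves the allocation unchanged and is multiplied by $1-\eta$ in each round. ■

### B. Proof of Lemma 2

For $n\ge3$, take $x^0=0$, $x^1=b$, and $x^t=a$ for $2\le t\le n-1$. Put

$$\bar E=E(a)+E(b),\qquad Z=\langle E(0)g(a),b-a\rangle.$$

By (5), for $1\le t\le n$,

$$\omega_tE(0)\le w^t\le\omega_tE(0)+\bar E.$$

Fix a nonzero $k\in\mathbb Z_n$, and consider the terms of (6).

- Since $x^{1-k}\le a$, the term $t=1$ is at least $\omega_1(1-\eta/2)Z$.
- The terms $2\le t\le n-1$ are nonnegative, except possibly the one with $t-k\equiv1$. That term is at least $-\omega_2Z-g(0)\langle\bar E,b\rangle$.
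- The term $t=n$ is at least $-g(0)\langle\omega_nE(0)+\bar E,b\rangle$.

Using $\omega_2=(1-\eta)\omega_1$ and $\omega_1\ge\eta$, we obtain

$$F_k\ge\frac{\eta^2}{2}Z-2g(0)\langle\bar E,b\rangle-\omega_ng(0)\langle E(0),b\rangle.$$

This bound does not depend on $k$, and $\omega_n\to0$ as $n\to\infty$. By (7), it is positive for large $n$, so Lemma 1 applies. ■

### C. Proof of Lemma 3

Let $\xi(s)=\int_0^sg(u)^\rho\,du$, and write $W(x)=\widetilde W(\xi(x))$. With $\Xi=\operatorname{diag}(\xi'(x_r))$, the identity $\xi''/\xi'=-\rho A$ gives

$$\Xi\,\nabla^2\widetilde W\,\Xi=\nabla^2W+\rho\operatorname{diag}\big(\partial_rW\,A(x_r)\big)\succeq0.$$

Thus, $\widetilde W$ is convex on its domain, which is a box. Its tangent inequality is

$$\begin{aligned}W(y)-W(x)&\ge\sum_r\partial_rW(x)\frac{\xi(y_r)-\xi(x_r)}{\xi'(x_r)}\\&=\sum_r\partial_rW(x)\Delta_\rho(x_r,y_r)+\langle E(x)g(y),y-x\rangle.\end{aligned}$$

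By (1), $\langle w^{t+1}g(y),y-x\rangle\ge0\ge\langle wg(x),y-x\rangle$. Since $\eta E(x)=w^{t+1}-(1-\eta)w$, it follows that

$$\eta\langle E(x)g(y),y-x\rangle\ge(1-\eta)\langle w(g(x)-g(y)),y-x\rangle.$$

Combining the two displays proves (9). ■

### D. Proof of Lemma 4

For part 1, the errors $e^t=w^t-E(x^t)$ satisfy

$$e^{t+1}=(1-\eta)e^t+E(x^t)-E(x^{t+1}).$$

Uniform continuity of $E$ on $\mathcal X$ gives $e^t\to0$. Passing to the limit in (1), every limit point $\bar x$ of $(x^t)$ satisfies $\langle\nabla W(\bar x),x-\bar x\rangle\le0$ for all $x\in\mathcal X$. Hence, $x^t\to x^*$ and $w^t\to E(x^*)$.

For part 2, note that $w_r^t\ge\eta\min_{\mathcal X}E_r>0$ for $t\ge1$. Under either hypothesis, the right-hand side of (9) is therefore bounded below by a continuous nonnegative function of $(x,y)\in\mathcal X^2$ that vanishes only when $x=y$. Welfare is nondecreasing and bounded, so its increments tend to zero. Compactness gives $x^{t+1}-x^t\to0$, and part 1 applies. ■

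### E. Proof of Theorem 1

Uniformly on bounded intervals,

$$\Delta_\rho(a,b)=(1-\rho/2)A(a)(b-a)^2+O(|b-a|^3).$$

As $w\to w^*$, both $x$ and $y$ in (9) tend to $x^*$, and $wg(x)\to\nabla W(x^*)$. The right-hand side of (9) is therefore

$$\sum_r\Big(\frac1\eta-\frac\rho2+o(1)\Big)\partial_rW(x^*)A(x_r^*)(y_r-x_r)^2.$$

Hence, for every sufficiently small open ball $\mathcal U$ centered at $w^*$, there is $\kappa>0$ such that $w\in\mathcal U$ implies $W(y)-W(x)\ge\kappa\|y-x\|^2$.

Choose $\delta>0$ such that $E(x)\in\mathcal U$ whenever $x\in\mathcal X$ and $W(x)>W(x^*)-\delta$. The set

$$\{w\in\mathcal U:\ W(y(w))>W(x^*)-\delta\}$$

is a neighborhood of $w^*$. It is forward invariant, because $\mathcal U$ is convex and welfare does not decrease. Every trajectory in it satisfies $\sum_t\|x^{t+1}-x^t\|^2<\infty$ and converges by Lemma 4. Since $\mathcal U$ can be arbitrarily small, $w^*$ is asymptotically stable. ■

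### F. Proof of Theorem 2

For $a\ne b$, we have $\Delta_1(a,b)=\int_a^b(g(s)-g(b))\,ds/g(a)>0$. Lemma 4 shows that $\rho=1$ is tolerated. The upper bound for $\eta=1$ follows from Example 1.

Now suppose that $g(x)\to0$, and let $\rho>2$. Take one route with $V'=g^\rho$, so that the curvature ratio is $\rho$ and $E=g^{\rho-1}$. Define $s_m$ by $g(s_m)=(1-\eta/2)^mg(0)$. Since $E$ is decreasing, the hypotheses of Lemma 2 hold for $a=s_m$ and $b=s_{m+1}$ as soon as

$$1-\frac{s_m}{s_{m+1}}>\frac8{\eta^2}(1-\eta/2)^{m(\rho-2)}.\tag{11}$$

The right-hand side is summable in $m$. The left-hand side is not, because $s_m\to\infty$ implies $\prod_{m\ge1}(s_m/s_{m+1})=0$. Thus, (11) holds for some $m$, and there is an attracting cycle with identical single-route agents. ■

### G. Proof of Theorem 3

*Convergence:* For $\alpha<1$ and $\alpha=\infty$, use Theorem 2. For $1\le\alpha<\infty$, put $u=(\alpha+b)/(\alpha+a)$. Integration gives

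$$\Delta_{1+1/\alpha}(a,b)=(1+a/\alpha)\,u^{-\alpha}\big[u^\alpha-1-\alpha(u-1)\big].$$

If $\alpha>1$, this is positive for $a\ne b$. If $\alpha=1$, it vanishes identically, and hence $\Delta_\rho(a,b)>0$ for $a\ne b$ and $\rho<2$. Lemma 4 gives all the convergence claims. The exception at $\alpha=\eta=1$ is Example 1.

*Cycles for $\alpha=1$:* These were constructed in Appendix F.

*Cycles for $1<\alpha\le\infty$:* Given $\rho>1+1/\alpha$, choose $\mu>1$ and $\nu>0$ with $\mu+\nu+1/\alpha\le\rho$. On $[0,R]\times[0,1]$, let

$$V(x)=-g(x_1)^\mu g(x_2)^\nu.$$

Then $\nabla V=|V|\,(\mu A(x_1),\nu A(x_2))$. For $d\in\mathbb R^2$, put $u_r=A(x_r)d_r$. Since $(\log g)''=A^2/\alpha$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}-d^\top\nabla^2V\,d&=|V|\Big[(\mu u_1+\nu u_2)^2+\frac{\mu u_1^2+\nu u_2^2}{\alpha}\Big]\\&\le\Big(\mu+\nu+\frac1\alpha\Big)|V|\,(\mu u_1^2+\nu u_2^2).\end{aligned}$$

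Thus, $V$ is concave and satisfies (3).

Take $a=(R,0)$ and $b=(R,\eta/2)$. Convexity of $g$ gives $g(\eta/2)\ge1-\eta/2$. The left-hand side of (7) is $\nu\eta^3/2$. Its right-hand side is

$$O\big(R\,A(R)\,g(R)^{\mu-1}+g(R)^\mu\big),$$

which tends to zero as $R\to\infty$. Fix $R$ for which (7) holds.

Finally, add $\varepsilon(f(x_1)+f(x_2))$ to $V$. This ensures strict concavity also when $\alpha=\infty$, preserves (3), and preserves (7) for small $\varepsilon>0$. Lemma 2 applies.

*Cycles for $\alpha<1$:* Given $\rho>1$, choose $\theta$ with $1<\theta<\min(\rho,1/\alpha)$, and put $\kappa=(\rho-\theta)/2$. For $R>1$, let $\lambda=\log R$, and define $\phi$ on $[0,2R]$ by

$$\phi(0)=0,\qquad\phi'(s)=\kappa\,(1+2R/\alpha)^{\theta\alpha-1}g(s)^\theta.$$

Then $\phi''=-\theta A\phi'$, and $\phi'\le\kappa A$ because $\theta\alpha<1$. On $[0,2R]\times[0,1]$, let

$$V(x)=-h(x)+\frac{2\lambda^2}{A(1)}x_2,\qquad h(x)=e^{-\phi(x_1)-\lambda x_2}\le1.$$

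We have $\partial_1V=h\phi'>0$ and $\partial_2V\,A(x_2)\ge2\lambda^2$. Moreover,

$$\begin{aligned}-d^\top\nabla^2V\,d&=h\big[(\phi'd_1+\lambda d_2)^2+\theta A(x_1)\phi'd_1^2\big]\\&\le(2\kappa+\theta)\,\partial_1V\,A(x_1)d_1^2+2\lambda^2d_2^2.\end{aligned}$$

The first line is positive for $d\ne0$. Hence, $V$ satisfies Assumption 1 and (3).

Take $a=(R,1)$ and $b=((1+\eta/2)R,1)$. Then

$$g(b_1)/g(a_1)\ge(1+\eta/2)^{-\alpha}\ge1-\eta/2.$$

The left-hand side of (7) equals $\eta^3\phi'(0)g(R)R/2$, which grows like $R^{(\theta-1)\alpha}$. At both $a$ and $b$, we have $h\le1/R$, so $E_1\le\kappa/R$ and $E_2=O(\log^2R)$. The right-hand side of (7) is therefore $O(\log^2R)$. Lemma 2 applies for large $R$. ■

### H. Proof of Theorem 4

*Part 1:* Theorem 2 covers $\rho\le1$. Let $\theta=\rho-1\in(0,1)$, and normalize $f=f_\alpha$. For $t\ge1$, the route prices are $p^t=\kappa\,g(x^{t-1})^\theta g(x^t)$, where $\kappa=(\kappa_i)$. They are bounded away from zero and satisfy

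$$\frac{p^{t+1}}{p^t}=\frac{g(x^{t+1})}{g(x^t)^{1-\theta}g(x^{t-1})^\theta}.\tag{12}$$

Suppose first that $\alpha<\infty$. Put $X^t=1+x^t/\alpha$ and $Q_t=\langle p^t,X^t\rangle$, and introduce the means

$$u^t=(X^t)^{1-\theta}(X^{t-1})^\theta\ \le\ v^t=(1-\theta)X^t+\theta X^{t-1}.$$

Equation (12) says that $p^t=p^{t+1}(X^{t+1}/u^t)^\alpha$. The weighted arithmetic–geometric mean inequality therefore gives, componentwise,

$$(1+\alpha)\,p^{t+1}X^{t+1}\le\alpha\,p^{t+1}u^t+p^tX^{t+1}.$$

By (1), $\langle p^{t+1},v^t\rangle\le Q_{t+1}$ and $\langle p^t,X^{t+1}\rangle\le Q_t$. Summing over routes, we obtain

$$Q_t-Q_{t+1}\ge\alpha\langle p^{t+1},v^t-u^t\rangle\ge0.$$

Since $Q_t\ge0$, it follows that $v^t-u^t\to0$. The two means agree only when $x^t=x^{t-1}$, so compactness gives $x^t-x^{t-1}\to0$.

If $\alpha=\infty$, put $\zeta^t=x^{t+1}-(1-\theta)x^t-\theta x^{t-1}$. Then $p^t=p^{t+1}e^{\zeta^t}$ by (12), and $\langle p^{t+1},\zeta^t\rangle\ge0$ by (1). Hence,

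$$\sum_rp_r^t-\sum_rp_r^{t+1}\ge\langle p^{t+1},\,e^{\zeta^t}-1-\zeta^t\rangle\ge0,$$

so $\zeta^t\to0$. Since $x^{t+1}-x^t=-\theta(x^t-x^{t-1})+\zeta^t$ and $\theta<1$, the increments again tend to zero. Lemma 4 completes both cases.

*Part 2:* Suppose that $\Theta=1/A$ is not affine. For a scalar periodic sequence, let

$$F_k=\sum_tp^t(x^t-x^{t-k}),\qquad p^t=g(x^{t-1})g(x^t).\tag{13}$$

This is (6) for $V'=g^2$ and $\eta=1$. We construct five sequences with a common period, and positive coefficients $\kappa_0,\ldots,\kappa_4$, such that the weighted sum of (13) is positive for every nonzero $k$. These finitely many strict inequalities persist for the valuations $V_i'=\kappa_ig^\rho$ when $\rho<2$ is close to 2. Lemma 1 then proves the claim.

*Step 1: Sequences from loops.* A loop is a smooth 1-periodic map $\Gamma=(a,b):\mathbb R\to(0,\infty)^2$. Put $s_j=j/n$, and define a sequence of period $2n$ by

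$$x^{2j}=a(s_j),\qquad x^{2j+1}=b(s_j).$$

Let

$$G_n(\sigma)=\frac1n\sum_{j=0}^{n-1}\Big[p^{2j}\big(a(s_j)-a(s_j-\sigma)\big)+p^{2j+1}\big(b(s_j)-b(s_j-\sigma)\big)\Big].$$

Define $H_n$ by the same formula with $p^{2j},p^{2j+1}$ replaced by $p^{2j+1},p^{2j+2}$. Both functions are 1-periodic and vanish at zero. Directly from (13),

$$F_{2m}=nG_n(m/n),\qquad F_{2m+1}=F_1+nH_n(m/n).\tag{14}$$

Write $P=g(a)g(b)$ and $S=a+b$. Each of $p^{2j}$, $p^{2j+1}$, and $p^{2j+2}$ equals $P(s_j)+O(1/n)$. By the error bound for Riemann sums, $G_n$ and $H_n$ are both within $O(1/n)$, in the $C^2$ norm, of

$$G(\sigma)=\int_0^1P(s)\big(S(s)-S(s-\sigma)\big)\,ds.$$

In particular, $G(0)=0$ and

$$G'(0)=I(\Gamma):=\oint_\Gamma P\,dS.$$

The function $K(a,b)=g(a)g(b)(b-a)$ is antisymmetric, so

$$F_1=\sum_j\big[K(a(s_j),b(s_j))-K(a(s_j),b(s_{j-1}))\big]\longrightarrow J(\Gamma):=\oint_\Gamma\partial_bK\,db.$$

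*Step 2: Independence of the two integrals.* By Green's theorem, for a positively oriented circle, $I$ and $J$ are the integrals over the enclosed disk of

$$\begin{aligned}\partial_aP-\partial_bP&=g'(a)g'(b)\,[\Theta(a)-\Theta(b)],\\ \partial_a\partial_bK&=g'(a)g'(b)\,[\Theta(a)-\Theta(b)+b-a],\end{aligned}\tag{15}$$

respectively. These two functions are linearly independent, since a nontrivial relation between them would make $\Theta$ affine. Hence, there are two small circles $\Gamma_1,\Gamma_2$ whose vectors $(I,J)$ are linearly independent. Label them so that $I(\Gamma_1)\ne0$.

Let $\Gamma_3,\Gamma_4$ be their reversals. Reversal changes the sign of $(I,J)$, so there are positive $\kappa_1,\ldots,\kappa_4$ with

$$\sum_{i=1}^4\kappa_iI(\Gamma_i)=0,\qquad\sum_{i=1}^4\kappa_iJ(\Gamma_i)=1.\tag{16}$$

*Step 3: A fifth loop.* The first function in (15) is the Jacobian determinant of $(a,b)\mapsto(P,S)$. Near a point where it is nonzero, this map is invertible. For small $\varepsilon>0$, there is thus a loop $\Gamma_0$ along which

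$$P=P_0+\varepsilon\cos2\pi s,\qquad S=S_0+\varepsilon\cos2\pi s.$$

This loop retraces an arc, so $I(\Gamma_0)=J(\Gamma_0)=0$. Its function $G$ is $\varepsilon^2(1-\cos2\pi\sigma)/2$.

From now on, $G$, $G_n$, $H_n$, and $F_k$ denote the weighted sums over all five loops. By (16), the contribution of $\Gamma_1,\ldots,\Gamma_4$ to $G$ is $O(\sigma^2)$. We can therefore fix $\kappa_0$ so large that

$$G(\sigma)\ge\sigma^2\quad\text{for }|\sigma|\le1/2.$$

We still have $G'(0)=0$ and $F_1\to1$.

*Step 4: Finite period.* We have $G_n'(0)=O(1/n)$. Since $I(\Gamma_1)\ne0$, changing $\kappa_1$ by $O(1/n)$ makes $G_n'(0)=0$ exactly. For large $n$, this change preserves the positivity of $\kappa_1$. It also preserves the limit of $F_1$ and the $O(1/n)$ bounds in $C^2$ relative to the fixed function $G$.

By Taylor's theorem, there is a constant $C$ such that, for $|\sigma|\le1/2$ and all large $n$,

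$$G_n(\sigma)\ge\Big(1-\frac Cn\Big)\sigma^2,\qquad H_n(\sigma)\ge\sigma^2-\frac{C|\sigma|}n\ge-\frac{C^2}{4n^2}.$$

For large $n$, (14) now gives $F_{2m}>0$ whenever $m\not\equiv0\pmod n$, and $F_{2m+1}\ge F_1-C^2/(4n)>0$ for all $m$. These are all the required inequalities. ■

### I. Proof of Theorem 5

If $f$ is not α-fair, Theorem 4 gives $\tau(f,1)<2$. If $f$ is α-fair, the value in (10) equals 2 when $\alpha=1$ and is smaller otherwise. The surrogates with $\alpha=1$ are exactly the stated logarithms. ■

## References

[1] F. Farhadi, S. J. Golestani, and D. Teneketzis, "A surrogate optimization-based mechanism for resource allocation and routing in networks with strategic agents," *IEEE Trans. Autom. Control*, vol. 64, no. 2, 2019, doi: 10.1109/TAC.2018.2823270.

[2] S. Yang and B. Hajek, "VCG-Kelly mechanisms for allocation of divisible goods: Adapting VCG mechanisms to one-dimensional signals," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 6, pp. 1237–1243, 2007.

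[3] R. Johari and J. N. Tsitsiklis, "Efficiency of scalar-parameterized mechanisms," *Oper. Res.*, vol. 57, no. 4, pp. 823–839, 2009.

[4] F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, pp. 237–252, 1998.

[5] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Netw.*, vol. 8, no. 5, pp. 556–567, 2000.

[6] R. J. La and V. Anantharam, "Utility-based rate control in the Internet for elastic traffic," *IEEE/ACM Trans. Netw.*, vol. 10, no. 2, pp. 272–286, 2002.

[7] P. T. Akhil and R. Sundaresan, "Network utility maximization revisited: Three issues and their resolution," arXiv:1609.03194.

[8] P. J. Healy and L. Mathevet, "Designing stable mechanisms for economic environments," *Theoretical Econ.*, vol. 7, no. 3, pp. 609–661, 2012.

[9] A. Sinha and A. Anastasopoulos, "Distributed mechanism design with learning guarantees," arXiv:1703.05641.

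[10] D. R. Hunter and K. Lange, "A tutorial on MM algorithms," *Amer. Statist.*, vol. 58, no. 1, pp. 30–37, 2004.

[11] Y. Yu, "Monotonic convergence of a general algorithm for computing optimal designs," *Ann. Statist.*, vol. 38, no. 3, pp. 1593–1606, 2010.

[12] C. Fleury and V. Braibant, "Structural optimization: A new dual method using mixed variables," *Int. J. Numer. Methods Eng.*, vol. 23, pp. 409–428, 1986.

[13] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," arXiv:2610.16335, 2026.

[14] H. H. Bauschke, J. Bolte, and M. Teboulle, "A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications," *Math. Oper. Res.*, vol. 42, no. 2, pp. 330–348, 2017.

[15] B. Goujaud, A. Dieuleveut, and A. Taylor, "Counter-examples in first-order optimization: A constructive approach," arXiv:2303.10503, 2023.

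[16] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[17] J. W. Pratt, "Risk aversion in the small and in the large," *Econometrica*, vol. 32, pp. 122–136, 1964.
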